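\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\past}{{\downarrow}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wtg}{\textsc{wtg}}

\title{A Short Decidability Proof for Two-Clock Almost Non-Zeno\\
Timed Games with Non-Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
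In a weighted timed game, one player tries to reach a goal as cheaply as
possible against an opponent. The Value Problem compares the infimum of the
costs she can guarantee with a rational threshold. Vialard proved it decidable
for turn-based, almost non-Zeno games with two clocks and non-negative integer
weights. We give a short, self-contained proof of this theorem that applies no
transformation to the game. The classical backward iteration with a bounded
cost budget terminates, because moves that cost nothing preserve a finite
family of subsets of the clock plane. For the same class of games, the proof
also decides whether some strategy guarantees a cost at most the threshold.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} describe real-time systems by a finite control and
a set of clocks, which transitions can test and reset. A \emph{weighted timed
game} (\wtg)~\cite{ABM04,BCFL04} is played on such an automaton by two players,
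$\Min$ and $\Max$. Transitions have a cost, and so does each unit of time spent
in a location. $\Min$ wants to reach a goal location at a low total cost, and
$\Max$ opposes her.

Given a threshold $c$, one can ask two questions. The \emph{Value Problem} asks
whether the infimum of the costs that $\Min$ can guarantee is at most $c$. The
\emph{Existence Problem} asks whether she can guarantee $c$ itself. The answers
may differ, since the infimum need not be attained.

Bouyer, Jaziri and Markey~\cite{BJM15} showed that the Value Problem is
undecidable, already for non-negative weights. With one clock it is decidable,
for non-negative~\cite{BLMR06} and for arbitrary weights~\cite{MPR25}. With two
clocks and non-negative weights it is undecidable, by a result of Guilmant,
Ouaknine and Vialard~\cite{GOV26}.

A second line of work restricts the weights of cycles. With non-negative
weights, the value is computable when the weights of the runs along region
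cycles are bounded away from zero~\cite{BCFL04}. The \emph{almost non-Zeno}
games of~\cite{BJM15} also allow these runs to have weight exactly zero. Their
value can be approximated, but their Value Problem is still
undecidable~\cite{BJM15}. Vialard~\cite{Via26} proved that it becomes decidable
when there are only two clocks. Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Clocks & All games & Almost non-Zeno & Strictly non-Zeno\\
\midrule
$1$ & decidable~\cite{BLMR06} & decidable & decidable\\
$2$ & undecidable~\cite{GOV26} & \textbf{decidable}~\cite{Via26} & decidable\\
any number & undecidable & undecidable~\cite{BJM15} & decidable~\cite{BCFL04}\\
\bottomrule
\end{tabular}
\caption{The Value Problem for non-negative weights. We reprove the bold entry.}
\label{tab}
\end{table}

Vialard's proof uses the semi-unfolding of~\cite{BJM15} to reduce to
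\emph{kernel games}, in which all weights are zero and a payoff is collected on
exit. It then transforms each kernel four times. Clocks are confined to
$[0,1)$, the region game is built and trimmed, strict guards are relaxed by an
approximate bisimulation argument, and transitions without resets are
eliminated. Finally, a case analysis on continuous piecewise-linear functions
shows that value iteration terminates. The later account by Guilmant, Ouaknine,
Vialard and Wuttke~\cite{GOVW} keeps these steps. It also treats negative
weights and gives a complexity bound, neither of which we consider here.

\subsection*{Contributions}

We give a new proof of Vialard's theorem, in the following form.

\begin{theorem}\label{thm-main}
The Value Problem and the Existence Problem are decidable for two-player,
turn-based, almost non-Zeno weighted timed games with two clocks and
non-negative integer weights.
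\end{theorem}

The proof uses neither the semi-unfolding nor any of the four transformations.
It involves no continuity or approximation argument, and it does not assume
that the clocks are bounded or that the value is finite. Its only external
ingredient is quantifier elimination for linear real arithmetic. To our
knowledge the statement on the Existence Problem is new; it takes no extra work.

The main new step is Lemma~\ref{lem-closure}. It exhibits a finite family of
sets of valuations, built from three line arrangements, that is closed under
the backward steps of a kernel game, whatever its guards and resets.

Several ideas come from earlier work. The algorithm is the backward iteration
with a cost variable of Bouyer, Cassez, Fleury and Larsen~\cite{BCFL04}.
Splitting a play into boundedly many phases of weight zero is the idea behind
the semi-unfolding of~\cite{BJM15}. Cutting an arrangement along the direction
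of time (Lemma~\ref{lem-sweep}) is the technique of Alur, Bernadsky and
Madhusudan~\cite{ABM04}. From~\cite{Via26} we take the plan of a finiteness
argument based on the difference of the two clocks. We also take the
observation that a player who hands over the turn in a kernel without a reset
may as well wait as long as possible; Case~3 of Lemma~\ref{lem-closure} is a
version of it for sets.

\section{Definitions}

The clocks are $x$ and $y$, and a \textbf{valuation} is a point of the quadrant
$Q=\R_{\geq0}^2$. For $\nu\in Q$, the point $\nu+d$ is obtained by adding $d$
to both clocks, and $\nu[X:=0]$ by setting the clocks of $X\subseteq\{x,y\}$ to
zero. A \textbf{guard} is a finite conjunction of constraints $x\sim n$ and
$y\sim n$, with $n\in\N$ and ${\sim}\in\{<,\leq,=,\geq,>\}$. We identify it
with the set of valuations that satisfy it.

\begin{definition}
A (turn-based, two-clock) \textbf{weighted timed game} with non-negative
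weights is a tuple $\Gc=(L_\Min,L_\Max,G,T,w)$, where:
\begin{itemize}
\item $L=L_\Min\uplus L_\Max$ is a finite set of \textbf{locations}, and
$G\subseteq L_\Min$ is the set of \textbf{goals};
\item $T$ is a finite set of \textbf{transitions}
$\ell\xrightarrow{C,X}\ell'$, with $\ell\in L\setminus G$, $\ell'\in L$,
a guard $C$, and $X\subseteq\{x,y\}$;
\item $w:(L\setminus G)\cup T\to\N$ gives the \textbf{weights}.
\end{itemize}
\end{definition}

A \textbf{configuration} is a pair $(\ell,\nu)\in L\times Q$. A \textbf{move}
from it consists of a delay $d\geq0$ and a transition
$t:\ell\xrightarrow{C,X}\ell'$ with $\nu+d\in C$. The move ends in
$(\ell',(\nu+d)[X:=0])$ and has weight $d\,w(\ell)+w(t)$. As in~\cite{Via26},
games are deadlock-free: there is a move from $(\ell,\nu)$ whenever
$\ell\notin G$.

A \textbf{run} is a sequence of consecutive moves from a configuration. The
weight of a finite run is the sum of the weights of its moves, and an infinite
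run has weight $+\infty$. A \textbf{play} is a run that is infinite or ends in
a goal. A \textbf{strategy} for $\Min$ selects a move after each finite run
that ends in $L_\Min\setminus G$. We say that $\Min$ \textbf{can ensure}
$b\in\R$ from $(\ell,\nu)$ if she has a strategy such that all plays from
$(\ell,\nu)$ consistent with it have weight at most $b$. The \textbf{value} is
\[
\Val(\ell,\nu)=\inf\{b:\Min\text{ can ensure }b\text{ from }(\ell,\nu)\}
\in[0,+\infty].
\]
This is the usual infimum over strategies of $\Min$ of the supremum over
strategies of $\Max$. Both decision problems take as input $\Gc$, a
configuration $(\ell_0,\nu_0)$ with $\nu_0$ rational, and a rational $c$. The
Value Problem asks whether $\Val(\ell_0,\nu_0)\leq c$, and the Existence
Problem whether $\Min$ can ensure $c$ from $(\ell_0,\nu_0)$.

Fix $M\in\N$ at least as large as every constant in the guards. The
\textbf{grid lines} are the lines $x=n$ and $y=n$ for $n\in\{0,\dots,M\}$, and
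$\Gamma$ is the set of valuations that lie on a grid line. Two valuations are
in the same \textbf{region} if they satisfy the same constraints $x\sim n$,
$y\sim n$ and $x-y\sim n$ for integers $n$ with $|n|\leq M$. A \textbf{region
cycle} is a non-empty finite run whose first and last configurations have the
same location and the same region.

\begin{definition}
$\Gc$ is \textbf{almost non-Zeno} if, for some $\kappa>0$, no region cycle has
its weight in the open interval $(0,\kappa)$.
\end{definition}

Our regions refine those of~\cite{AD94}. Hence a game that is almost non-Zeno
for the classical region automaton is almost non-Zeno in this sense.

A subset of $\R^n$ is \textbf{semilinear} if it is defined by a Boolean
combination of linear inequalities with rational coefficients. A subset of
$L\times\R^n$ is semilinear if it is so at each location. We use the following
classical fact~\cite{FR75}: \emph{from a first-order formula over
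$(\R,+,<)$ with rational constants, one can compute an equivalent
quantifier-free formula.} In particular, such formulas define semilinear sets,
and their satisfiability is decidable.

\section{Counting Costly Moves in Almost Non-Zeno Games}\label{sec-count}

In this section we reduce Theorem~\ref{thm-main} to a statement about moves
that cost nothing. Fix a game $\Gc$ and a bound $B\in\N$.

\begin{definition}
A move $(d,t)$ from $(\ell,\nu)$ is \textbf{free} if $w(t)=0$ and
\[
w(\ell)=0\qquad\text{or}\qquad(d=0\text{ and }\nu\in\Gamma).
\]
All other moves are \textbf{costly}.
\end{definition}

Free moves have weight zero. A costly move may have weight zero as well, but
it cannot be repeated cheaply.

\begin{lemma}\label{lem-count}
If $\Gc$ is almost non-Zeno, there is $N\in\N$ such that every run of weight at
most $B$ has at most $N$ costly moves.
\end{lemma}

\begin{proof}
Consider a region cycle that starts with a costly move $(d,t)$ from
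$(\ell,\nu)$. We claim that its weight is at least $\kappa$. If not, its weight
is $0$, so $w(t)=0$ and $d\,w(\ell)=0$. As the move is costly, we get
$w(\ell)>0$, $d=0$ and $\nu\notin\Gamma$. For all small $\varepsilon>0$, the
point $\nu-\varepsilon$ is then a valuation in the region of $\nu$. Start from
$(\ell,\nu-\varepsilon)$, play $(\varepsilon,t)$, and keep the other moves.
This is a region cycle of weight $\varepsilon\,w(\ell)$, which lies in
$(0,\kappa)$ for small $\varepsilon$, a contradiction.

Now suppose that $m$ costly moves of a run start in the same location and
region. They delimit $m-1$ non-overlapping region cycles, each of weight at
least $\kappa$. If the run has weight at most $B$, then $m\leq B/\kappa+1$.
There are finitely many locations and regions, so the lemma follows.
\end{proof}

\paragraph*{Backward iteration.}
A \textbf{position} is a configuration together with a remaining budget, that
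is, an element of $\Pi=L\times Q\times[0,B]$. We want to compute
\[
\Win=\{(\ell,\nu,b)\in\Pi:\Min\text{ can ensure }b\text{ from }(\ell,\nu)\}.
\]
A move of weight $u$ from $(\ell,\nu)$ to $(\ell',\nu')$ \textbf{leads} from
$(\ell,\nu,b)$ to $(\ell',\nu',b-u)$. This triple is outside $\Pi$ if $u>b$.
Given $A,P\subseteq\Pi$, call a move from a position \textbf{good} if it is
free and leads into $A$, or is costly and leads into $P$. Let $\Pre(A,P)$ be
the set of positions $(\ell,\nu,b)$ such that
\begin{itemize}
\item $\ell\in G$, or
\item $\ell\in L_\Min$ and some move from the position is good, or
\item $\ell\in L_\Max$ and every move from the position is good.
\end{itemize}
The operator $\Pre$ is monotone in both arguments. Its definition is
first-order, so it maps semilinear sets to semilinear sets, effectively. The
algorithm computes the increasing sequence
\[
W_0=\emptyset,\qquad W_{k+1}=\Pre(W_k,W_k)
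\]
until two consecutive terms agree. It treats free and costly moves alike; the
distinction serves only to prove termination.

Freezing the second argument of $\Pre$ gives our version of a \textbf{kernel
game}: play continues along free moves, and the first costly move ends it, with
a win for $\Min$ if that move leads into $P$.

\begin{theorem}\label{thm-kernel}
Let $\Gc$ be a two-clock \wtg{} with non-negative weights, and let
$P\subseteq\Pi$ be semilinear. The increasing sequence $A_0=\emptyset$,
$A_{k+1}=\Pre(A_k,P)$ is eventually constant.
\end{theorem}

Sections~\ref{sec-plane} and~\ref{sec-kernel} are devoted to its proof. We
first deduce Theorem~\ref{thm-main}.

\begin{lemma}\label{lem-term}
If $\Gc$ is almost non-Zeno, then $W_k=\Win$ for all large $k$.
\end{lemma}

\begin{proof}
By induction, $W_k\subseteq\Win$ for all $k$: a position of $W_{k+1}$ is either
at a goal, or $\Min$ can force the next position to be in $W_k$.

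For the converse, let $P_0=\emptyset$, and let $P_{n+1}$ be the final term of
the sequence $(A_k)$ of Theorem~\ref{thm-kernel} for $P=P_n$. By induction each
$P_n$ is well defined and semilinear, and
\begin{equation}\label{eq-fix}
P_{n+1}=\Pre(P_{n+1},P_n).
\end{equation}
If $P_n\subseteq W_m$, then monotonicity gives $A_k\subseteq W_{m+k}$ for all
$k$. Thus each $P_n$ is contained in some $W_m$. It remains to show that
$\Win\subseteq P_{N+1}$, with $N$ as in Lemma~\ref{lem-count}.

Suppose that $(\ell,\nu,b)\in\Win\setminus P_{N+1}$, and let $\sigma$ be a
strategy that ensures $b$ from $(\ell,\nu)$. Every finite run from $(\ell,\nu)$
consistent with $\sigma$ extends to a consistent play, and so has weight at
most $b$. It therefore leads from $(\ell,\nu,b)$ to a position in $\Pi$, and
has at most $N$ costly moves. We build such a run move by move, with the
invariant
\begin{center}
after $j$ costly moves, the current position is outside $P_{N+1-j}$.
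\end{center}
This holds initially. Suppose it holds now. Since $j\leq N$,
equation~\eqref{eq-fix} shows that the current position is outside
$\Pre(P_{N+1-j},P_{N-j})$. So it is not at a goal. If it belongs to $\Min$, the
move selected by $\sigma$ is not good. If it belongs to $\Max$, we can select a
move that is not good. In both cases the move is free and leads outside
$P_{N+1-j}$, or is costly and leads outside $P_{N-j}$, which maintains the
invariant. We obtain an infinite play consistent with $\sigma$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
If $c<0$, both answers are negative. Otherwise take an integer $B>c$, and
compute the semilinear sets $W_k$ until $W_{k+1}=W_k$. By Lemma~\ref{lem-term}
this happens. The sequence is constant from then on, so $W_k=\Win$. Now $\Min$
can ensure $c$ if and only if $(\ell_0,\nu_0,c)\in\Win$. Likewise,
$\Val(\ell_0,\nu_0)\leq c$ if and only if $(\ell_0,\nu_0,b)\in\Win$ for all
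$b\in(c,B]$. Both conditions are decidable.
\end{proof}

\begin{remark}
In such a game, if $\Val(\ell_0,\nu_0)$ is finite, then it is rational and can
be computed. Increase $B$ until the semilinear set
$\{b:(\ell_0,\nu_0,b)\in\Win\}$ is non-empty, and take its infimum.
\end{remark}

\section{Cutting the Clock Plane along Diagonals}\label{sec-plane}

This section builds the finite family of sets in which the iteration of
Theorem~\ref{thm-kernel} takes place once the budget is fixed. Nothing here has
to be computed, and lines may have real coefficients.

Define $\Delta:Q\to\R$ by $\Delta(x,y)=x-y$. A \textbf{diagonal} is a line
$x-y=s$. Its part in $Q$ is a \textbf{ray}, which we order by the passage of
time. The \textbf{past} of $Z\subseteq Q$ is
\[
\past Z=\{\nu\in Q:\nu+d\in Z\text{ for some }d\geq0\}.
\]
Taking the past commutes with unions.

\subsection{Aligned Sets of Lines}

Let $\Lambda$ be a finite set of lines. Two valuations are in the same
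\textbf{cell} of $\Lambda$ if, for each line of $\Lambda$, they are both on it
or both strictly on the same side of it. Cells are convex, and there are at
most $3^{|\Lambda|}$ of them. The unions of cells form a Boolean algebra
$\Bc(\Lambda)$ of subsets of $Q$. A \textbf{crossing} of $\Lambda$ is a point
of $Q$ where two non-parallel lines of $\Lambda$ meet.

A finite set $S\subseteq\R$ partitions $\R$ into \textbf{$S$-intervals}: the
points of $S$ and the connected components of $\R\setminus S$. An
\textbf{$S$-set} is a union of $S$-intervals. The \textbf{$S$-diagonals} are
the lines $x-y=s$ with $s\in S$.

\begin{definition}
$\Lambda$ is \textbf{$S$-aligned} if it contains the grid lines and the
$S$-diagonals, and $\Delta(\nu)\in S$ for each of its crossings $\nu$.
\end{definition}

In that case $\Bc(\Lambda)$ contains every guard of $\Gc$, the part in $Q$ of
every grid line, and $\Delta^{-1}(J)$ for every $S$-set $J$.

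\begin{lemma}\label{lem-sweep}
If $\Lambda$ is $S$-aligned and $Z\in\Bc(\Lambda)$, then $\Delta(Z)$ is an
$S$-set and $\past Z\in\Bc(\Lambda)$.
\end{lemma}

\begin{proof}
We may assume that $Z$ is a cell. It then lies in the strip $\Delta^{-1}(I)$ of
a single $S$-interval $I$, and this strip is a union of cells. It suffices to
show that all rays of the strip pass through the same cells in the same order.
Then $\Delta(Z)=I$, and $\past Z$ is the union of $Z$ and the cells that
precede it.

If $I$ is a point there is only one ray, so let $I$ be open. The origin is a
crossing, so $0\notin I$, and all rays of the strip start on the same axis. The
strip contains no crossing. In particular, no diagonal of $\Lambda$ meets it,
since it would cross that axis. Every non-diagonal line is the graph of an
affine function giving $y$ in terms of $x-y$. Over $I$, each such line of
$\Lambda$ other than the axis stays strictly below the axis, and so outside
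$Q$, or stays strictly above it. No two of those above it meet over $I$. Hence
all rays of the strip meet the same lines in the same order, as required.
\end{proof}

\subsection{Three Algebras}\label{sec-three}

Let $\Lambda$ be any finite set of lines that contains the grid lines. Let
$K\geq M$ be an integer with $|\Delta(\nu)|\leq K$ for every crossing $\nu$ of
$\Lambda$. Put
\[
S=\{\Delta(\nu)+n:\nu\text{ a crossing of }\Lambda,\ n\in\mathbb{Z}\}
\cap[-K,K].
\]
This set contains the integers of $[-K,K]$, and $|S|\leq(2K+1)|\Lambda|^2$. We
define three sets of lines $\Lambda_0,\Lambda_x,\Lambda_y$. Each consists of
the grid lines and the $S$-diagonals, together with
\begin{itemize}
\item for $\Lambda_0$, the lines of $\Lambda$;
\item for $\Lambda_x$, the vertical lines $x=s$ with $s\in S$;
\item for $\Lambda_y$, the horizontal lines $y=-s$ with $s\in S$.
\end{itemize}
All three are $S$-aligned. The condition is immediate for crossings on an
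$S$-diagonal and for crossings of $\Lambda$. Any other crossing of $\Lambda_x$
is a point $(s,n)$ with $s\in S$, $s\geq0$ and $n\in\{0,\dots,M\}$. There
$\Delta=s-n$ lies in $[-M,K]$, and so in $S$. Similarly, any other crossing of
$\Lambda_y$ is a point $(n,-s)$ with $s\in S$ and $s\leq0$, where $\Delta=n+s$
lies in $[-K,M]$, and so in $S$.

Write $\Bc_i=\Bc(\Lambda_i)$ for $i\in\{0,x,y\}$. Together these three algebras
generate $\Bc^{+}=\Bc(\Lambda_0\cup\Lambda_x\cup\Lambda_y)$.

\begin{lemma}\label{lem-grid}
Let $Z\in\Bc^{+}$ and let $\lambda$ be a grid line. Then
$Z\cap\lambda=\Delta^{-1}(J)\cap\lambda$ for some $S$-set $J$. Consequently,
$Z\cap\Gamma\in\Bc_0$.
\end{lemma}

\begin{proof}
If $Z$ is in some $\Bc_i$, then $J=\Delta(Z\cap\lambda)$ is an $S$-set by
Lemma~\ref{lem-sweep}. It has the required property because $\Delta$ is
injective on $\lambda\cap Q$. The sets $Z$ for which some $J$ exists are closed
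under union and complement, so they include all of $\Bc^{+}$. The last claim
follows by taking the union over all grid lines.
\end{proof}

\subsection{Simple Sets}

The algebra $\Bc^{+}$ need not be closed under taking the past. A vertical line
of $\Lambda_x$ and a horizontal line of $\Lambda_y$ can form a corner whose
past is bounded by a new diagonal. We therefore use a smaller family, in which
the past is taken separately in each of the three algebras.

\begin{definition}
Let
\[
\Dc=\{\past Z_0\cup\past Z_x\cup\past Z_y:
Z_0\in\Bc_0,\ Z_x\in\Bc_x,\ Z_y\in\Bc_y\}.
\]
A set $Z\subseteq Q$ is \textbf{simple} if $Z$ or $Q\setminus Z$ belongs to
$\Bc_0\cup\Dc$.
\end{definition}

The family $\Dc$ is closed under finite unions. By Lemma~\ref{lem-sweep}, we
have $\past Z_i\in\Bc_i$, so all simple sets are in $\Bc^{+}$. For a transition
$t$ with guard $C$ and reset set $X$, put
\[
t^{-1}Z=\{\nu\in C:\nu[X:=0]\in Z\}.
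\]

\begin{lemma}\label{lem-closure}
If $Z$ is simple and $t\in T$, then $\past(t^{-1}Z)\in\Dc$ and
$\Gamma\cap t^{-1}Z\in\Bc_0$.
\end{lemma}

\begin{proof}
We prove the first claim by distinguishing three cases.

\emph{Case 1: $X\neq\emptyset$.} Suppose that $X=\{y\}$. By
Lemma~\ref{lem-grid} for the axis $y=0$, there is an $S$-set $J$ with
$t^{-1}Z=\{(x,y)\in C:x\in J\}$, and this set is in $\Bc_x$. If $X=\{x\}$, the
other axis gives $t^{-1}Z=\{(x,y)\in C:-y\in J\}\in\Bc_y$. If $X=\{x,y\}$, then
$t^{-1}Z$ is $C$ or $\emptyset$. Each time $t^{-1}Z$ is in some $\Bc_i$, so its
past is in $\Dc$.

\emph{Case 2: $X=\emptyset$ and $Z\in\Bc_0\cup\Dc$.} The set $Z$ is a union of
three sets, one from each $\Bc_i$. So is $t^{-1}Z=C\cap Z$, and its past is
therefore in $\Dc$.

\emph{Case 3: $X=\emptyset$ and $Q\setminus Z\in\Dc$.} Write
$Q\setminus Z=\past Z_0\cup\past Z_x\cup\past Z_y$ with $Z_i\in\Bc_i$, and let
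$U_i=C\setminus\past Z_i\in\Bc_i$. Then $t^{-1}Z=U_0\cap U_x\cap U_y$. On a ray
$R$, each $U_i\cap R$ is a final segment of $C\cap R$, that is, an
upward-closed subset for the order of time. Final segments are nested. Hence
$t^{-1}Z$ meets $R$ if and only if all three $U_i$ do. When it does, it meets
$R$ in a non-empty final segment of $C\cap R$, which has the same past as
$C\cap R$. Therefore
\[
\past(t^{-1}Z)=\past\bigl(C\cap\Delta^{-1}(J)\bigr),
\qquad\text{where }J=\Delta(U_0)\cap\Delta(U_x)\cap\Delta(U_y).
\]
By Lemma~\ref{lem-sweep}, $J$ is an $S$-set. So $C\cap\Delta^{-1}(J)\in\Bc_0$,
and its past is in $\Dc$.

The cases are exhaustive because $\Bc_0$ is closed under complement. In each of
them $t^{-1}Z\in\Bc^{+}$, so the second claim follows from
Lemma~\ref{lem-grid}.
\end{proof}

\section{Backward Iteration in Two-Clock Kernel Games}\label{sec-kernel}

Free moves leave the budget unchanged, so a kernel game can be analysed one
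budget at a time. We only have to bound the number of iterations independently
of that budget.

\begin{proof}[Proof of Theorem~\ref{thm-kernel}]
\emph{Exits.} For $\ell\notin G$ and $b\in[0,B]$, let $E(\ell,b)$ be the set of
valuations $\nu$ such that some costly move from $(\ell,\nu,b)$
\begin{itemize}
\item leads into $P$, if $\ell\in L_\Min$;
\item does not lead into $P$, if $\ell\in L_\Max$.
\end{itemize}
For each $\ell$, quantifier elimination expresses the condition
$(x,y)\in E(\ell,b)$ as a Boolean combination of inequalities
$\alpha x+\beta y\sim\gamma b+\eta$. Let $\Lambda(b)$ consist of the grid lines
and of the lines $\alpha x+\beta y=\gamma b+\eta$, for all these inequalities
with $(\alpha,\beta)\neq(0,0)$. Then $E(\ell,b)\in\Bc(\Lambda(b))$ for every
$\ell\notin G$.

The size of $\Lambda(b)$ is bounded by some $m$ independent of $b$. The
directions of the lines do not depend on $b$, and the intersection point of two
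non-parallel ones is an affine function of $b$. Since $[0,B]$ is bounded, a
single integer $K\geq M$ bounds $|\Delta|$ on the crossings of every
$\Lambda(b)$.

Now fix $b$, and apply Section~\ref{sec-three} to $\Lambda(b)$ and $K$. Each
$E(\ell,b)$ is in $\Bc_0$. The set $\Lambda_0\cup\Lambda_x\cup\Lambda_y$ has at
most $n=m+3(2K+1)m^2$ lines, and $n$ does not depend on $b$.

\medskip
\emph{All iterates are simple.} Put $A_k(\ell)=\{\nu:(\ell,\nu,b)\in A_k\}$. We
show by induction on $k$ that these sets are simple. If $k=0$ or $\ell\in G$,
then $A_k(\ell)$ is $\emptyset$ or $Q$. For the inductive step, fix
$\ell\notin G$. To take the viewpoint of the owner of $\ell$, write $Z^*=Z$ if
$\ell\in L_\Min$, and $Z^*=Q\setminus Z$ if $\ell\in L_\Max$. The definitions
of $\Pre$ and of free moves give
\begin{equation}\label{eq-step}
A_{k+1}(\ell)^*=E(\ell,b)\ \cup\
\begin{cases}
\bigcup_t\ \past\bigl(t^{-1}(A_k(\ell')^*)\bigr)
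  &\text{if }w(\ell)=0,\\[3pt]
\bigcup_t\ \bigl(\Gamma\cap t^{-1}(A_k(\ell')^*)\bigr)
  &\text{if }w(\ell)>0,
\end{cases}
\end{equation}
where $t$ ranges over the transitions of weight zero that leave $\ell$, and
$\ell'$ is the target of $t$. Each $A_k(\ell')^*$ is simple by induction, so
Lemma~\ref{lem-closure} applies to it.

If $w(\ell)>0$, all terms on the right of~\eqref{eq-step} are in $\Bc_0$, and
so is their union. If $w(\ell)=0$, then the weight of a move $(d,t)$ from
$(\ell,\nu)$, its endpoint, and whether it is costly depend only on $t$ and
$\nu+d$. Hence $E(\ell,b)=\past E(\ell,b)\in\Dc$. All terms on the right
of~\eqref{eq-step} are then in $\Dc$, and so is their union. In both cases
$A_{k+1}(\ell)$ is simple.

\medskip
\emph{Termination.} Each $A_k(\ell)$ is thus a union of cells of
$\Lambda_0\cup\Lambda_x\cup\Lambda_y$, of which there are at most $3^n$. The
tuple $(A_k(\ell))_{\ell\in L}$ increases with $k$, so it changes at most
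$|L|\,3^n$ times. By~\eqref{eq-step}, each tuple determines the next, so once
it repeats it never changes again. It is therefore constant for
$k\geq|L|\,3^n$. This bound is the same for every $b\in[0,B]$, so the sequence
$(A_k)$ is constant from that index on.
\end{proof}

\end{document}
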